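# Comparing multistage policies from many short histories

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data is needed to tell which of two data-driven policies does better out of sample. The data are histories of length $m$ from $K$ independent items, each driven by i.i.d. noise with its own unknown distribution. Consider problems with $T$ periods, $d$ possible outcomes per period and total reward in $[0,1]$. For $\varepsilon\le 1/4$ and $K\ge\varepsilon^{-2}$, the shortest history that guarantees regret at most $\varepsilon$, for all such problems and all populations of items, is within absolute constant factors of
$$\min\Big\{T,\ \sqrt{DT}+\frac{DT}{\log K}\Big\},\qquad D=d+\log\frac1\varepsilon .$$
With enough items, the same length suffices to compete with all policies.

We then compare sample average approximation (SAA) with model predictive control (MPC) for selling inventory, with quadratic storage cost and arbitrary price distributions on $[0,1]$. For a fixed training sample size $N\ge2$, a fixed small tolerance and $K$ above a constant, choosing between them takes histories of order $\sqrt H+H/\log K$, where $H$ is the effective horizon. If a selling deadline may be added, the performance of the better method can be approached with an amount of data independent of $H$.

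## 1 Introduction

A sample can be turned into a multistage policy in several ways. SAA solves the dynamic program for the empirical distribution, and MPC plans as if all future noise equalled the sample mean. Keehan, Philpott and Anderson [8] ask when MPC has the larger expected out-of-sample reward. For a problem of selling inventory, they find that either method can win. The outcome depends on rare high prices, which can persuade SAA to store its stock for too long.

Their comparisons start from a known distribution, which a decision maker does not have. What is often available is a large collection of items, such as products or locations, each with a short history and its own distribution. For single-period problems this is enough. One trains each method on $N$ observations, tests it on one more, and averages over items. Gupta and Kallus [6] develop a theory of data pooling in which cross-validation selects the best amount of shrinkage as the number of items grows, while the data per item remain bounded.

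For a multistage policy a single test consumes a whole trajectory, which may be longer than any available history. We therefore ask:

> How long must the histories be before pooled data can reveal which multistage policy is better?

Theorem 8 answers this up to absolute constants, in the worst case over problems with finitely supported i.i.d. noise and bounded total reward. In the notation of the abstract there are three regimes.

- Below order $\min\{T,\sqrt{DT}\}$, no number of items is sufficient.
- Between orders $\sqrt{DT}$ and $T$, comparison is possible although no trajectory is ever observed in full. The required $\log K$ has order $DT/m$.
- At length $T$, an ordinary backtest works.

For the inventory problem of [8], with quadratic storage cost and bounded prices, Theorem 11 gives the corresponding answer for SAA and MPC themselves, at a fixed training sample size and a fixed small tolerance. Here prices may be continuous. In particular, bounded histories cannot settle the comparison as the discount factor approaches one, however many items are pooled.

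Sample complexity bounds for dynamic problems, such as [13, 14], usually concern a single system. The closest work to ours is in statistics. Extrapolation of a sample goes back to Good and Toulmin [5], and its logarithmic reach for counting unseen species is established in [11, 17]. Tian, Kong and Valiant [15] and Vinayak et al. [16] estimate a population of coin biases from $m$ tosses per coin. They obtain Wasserstein errors of order $1/m$ and $1/\sqrt{m\log K}$ in the respective regimes. These results already suggest the orders $\sqrt T$ and $T/\log K$ when $d=2$ and $\varepsilon$ is fixed. Multivariate populations are treated in [10, 15], but we know of no earlier result with the sharp joint dependence on $d,T,K$ and $\varepsilon$.

Several ingredients are borrowed. Constructing polynomials as squared amplitudes comes from quantum query complexity [1], where a rate $\sqrt{dT}$ occurs for a related sampling task with a different form of access to the distribution [7]. Our representation of Poisson probabilities is that of coherent states [3]. The lower bounds combine moment matching [2, 17] with coset coding [12], and Section 5 uses Chebyshev acceleration [4].

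Section 2 formulates the problem. Sections 3 and 4 prove the general upper and lower bounds. Section 5 compares SAA with MPC, and Section 6 studies the effect of a selling deadline.

## 2 A pooled comparison problem

**Assumption 1.** The noise distributions of the items are drawn independently from an unknown *population* $\Pi$. Given its distribution, each item generates i.i.d. noise, independently of the other items. We observe $m\ge1$ values from each of $K$ items.

A *rule* specifies how to control a new item from the same population. It may train on an initial sample and may continue to learn while it operates. Its value is its expected reward, averaged over the item, the training sample and the subsequent noise. This is the criterion of [8], averaged over $\Pi$.

A *procedure* uses the pooled data to select, possibly at random, one rule from a given family. Its *regret* is the supremum of the values in the family minus the expected value of its selection.

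In Sections 3 and 4 we also make the following assumption.

**Assumption 2.** The noise takes values in $[d]=\{1,\dots,d\}$, where $d\ge2$. The total reward of each rule is a known function $g:[d]^T\to[0,1]$.

Here $T$ counts both training observations and operating periods. The states, controls and dynamics are unrestricted. A noise distribution is a point $\theta$ of the simplex $\Delta_d$. The value of $g$ is its expectation under $\Pi^{(T)}$, where
$$\Pi^{(n)}=\int\theta^{\otimes n}\,\Pi(d\theta).$$

**Definition 1.** Let $m^*(d,T,K,\varepsilon)$ be the least $m$ such that, for every pair of rules, some procedure has regret at most $\varepsilon$ under every population.

Throughout, $0<\varepsilon\le1/4$, logarithms are natural, and
$$D=d+\log(1/\varepsilon),\qquad M(z)=\min\{T,\ \sqrt{zT}+zT/\log K\}.$$

We use two standard facts. First, a trigonometric polynomial $P$ of degree at most $n$ satisfies
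$$\|P(\cdot+iy)\|\le e^{n|y|}\|P\| \tag{1}$$
in both $L^\infty$ and $L^1$ of the circle. This follows from subharmonicity of the modulus of a polynomial.

Second, suppose that two populations favour different rules, each by at least $\delta$, and that
$$K\cdot \mathrm{TV}(\Pi_0^{(m)},\Pi_1^{(m)})\le1/8, \tag{2}$$
where TV denotes total variation distance. The two error probabilities of any procedure then sum to at least $7/8$. Its regret is therefore at least $7\delta/16$ under one of the populations.

## 3 Extrapolating a backtest

The expectation of a statistic of $m$ observations is a polynomial of degree at most $m$ in $\theta$. We first approximate the law of a whole trajectory by polynomials of low degree. We then bound the variance incurred in estimating them.

### 3.1 Bias

**Lemma 2.** Suppose $D\le T$. There are real polynomials $Q_\omega(\theta)$, for $\omega\in[d]^T$, of degree at most $100\sqrt{DT}$, such that
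$$\sum_\omega|Q_\omega(\theta)-\theta^{\otimes T}(\omega)|\le\varepsilon/4\qquad\text{for all }\theta\in\Delta_d .$$

*Proof.* Set $\lambda=10T$, and let $\nu_1,\dots,\nu_d$ be independent Poisson variables with means $\lambda\theta_j$. Arrange $\nu_j$ copies of each letter $j$ in random order and retain the first $T$ letters. If there are too few, output a fixed sequence. This defines a Markov kernel from $\nu$ to $[d]^T$ that does not depend on $\theta$. There are too few letters with probability at most
$$e^{T-\lambda(1-1/e)}\le e^{-5T}\le\varepsilon^5 .$$
The output law is thus within $2\varepsilon^5$ of $\theta^{\otimes T}$ in $\ell^1$. It remains to approximate the Poisson law.

Let $(h_\nu)$ be the orthonormal Hermite basis of $L^2$ for the standard Gaussian measure on $\mathbb R^d$. For a real unit vector $x$, put $\psi_x(y)=e^{i\sqrt\lambda\,x\cdot y}$. The Hermite generating function gives
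$$|\langle\psi_x,h_\nu\rangle|^2=e^{-\lambda}\prod_{j=1}^d\frac{(\lambda x_j^2)^{\nu_j}}{\nu_j!}.$$
This is the required Poisson probability when $x_j^2=\theta_j$.

Let $R=\sqrt{32D}$ and $n=\lceil2e\sqrt\lambda R\rceil\le100\sqrt{DT}$. Define
$$\tilde\psi_x(y)=\mathbf 1\{|y|\le R\}\sum_{k=0}^n\frac{(i\sqrt\lambda\,x\cdot y)^k}{k!}.$$
The set $\{|y|>R\}$ has Gaussian measure at most $2^{d/2}e^{-R^2/4}\le\varepsilon^8$. On its complement, the Taylor remainder is at most
$$(\sqrt\lambda R)^{n+1}/(n+1)!\le2^{-n}\le\varepsilon^4.$$
Hence $\|\tilde\psi_x-\psi_x\|_2\le2\varepsilon^4$. Parseval's identity and the Cauchy–Schwarz inequality yield
$$\sum_\nu\Big||\langle\tilde\psi_x,h_\nu\rangle|^2-|\langle\psi_x,h_\nu\rangle|^2\Big|\le2\varepsilon^4(2+2\varepsilon^4)\le5\varepsilon^4.$$

Obtain $Q$ by applying the Markov kernel to the weights $|\langle\tilde\psi_x,h_\nu\rangle|^2$. Each $Q_\omega$ is a bounded Hermitian form evaluated at $\tilde\psi_x$, so it is a real polynomial of degree at most $2n$ in $x$. Changing the sign of $x_j$ multiplies $\langle\tilde\psi_x,h_\nu\rangle$ by $(-1)^{\nu_j}$. Thus $Q_\omega$ is even in every coordinate, and it is a polynomial of degree at most $n$ in $\theta$. The total error is at most $5\varepsilon^4+2\varepsilon^5\le\varepsilon/4$. ∎

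### 3.2 Variance

**Lemma 3.** Let $p$ be a real polynomial of degree at most $n$ with $|p|\le1$ on $\Delta_d$, and let $m\ge2n$. There is a statistic $U$ of $m$ observations, depending linearly on $p$, such that for every $\theta$,
$$\mathbb E_\theta U=p(\theta),\qquad \mathbb E_\theta U^2\le2^d e^{16n^2/m}.$$

*Proof.* Homogenize $p$, so that $p(\theta)=\kappa[\theta^{\otimes n}]$ for a symmetric kernel $\kappa$. Let $U$ be the U-statistic with this kernel. Fix $\theta$ and define the canonical kernels
$$\kappa_k(j_1,\dots,j_k)=\kappa\big[(\delta_{j_1}-\theta)\otimes\dots\otimes(\delta_{j_k}-\theta)\otimes\theta^{\otimes(n-k)}\big].$$
Hoeffding's orthogonal decomposition (see [9]) gives
$$\mathbb E_\theta U^2=\sum_{k=0}^n\binom nk^2\binom mk^{-1}\|\kappa_k\|^2_{L^2(\theta^{\otimes k})}. \tag{3}$$

Let $\zeta\in\mathbb C^d$ have independent standard complex Gaussian coordinates, and let $\zeta'$ be its projection orthogonal to $(\sqrt{\theta_j})_j$. Put $Z_j=\sqrt{\theta_j}\zeta_j'$ and $\sigma^2=2/m$. Since $\sum_jZ_j=0$,
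$$p(\theta+\sigma Z)=\sum_{k=0}^n\binom nk\sigma^k\kappa_k[Z^{\otimes k}].$$
The kernel $\kappa_k$ annihilates $\theta$ in each argument, so on the right we may replace $Z_j$ by $\sqrt{\theta_j}\zeta_j$. The terms are then orthogonal, and $\mathbb E|\kappa_k[Z^{\otimes k}]|^2=k!\,\|\kappa_k\|^2$. Since $m\ge 2n$, we have $\binom mk^{-1}\le k!\,\sigma^{2k}$ for $k\le n$. Comparison with (3) shows that
$$\mathbb E_\theta U^2\le\mathbb E|p(\theta+\sigma Z)|^2. \tag{4}$$

Let $x_j$ be a square root of $\theta_j+\sigma Z_j$ with nonnegative real part. Then $|x_j-\sqrt{\theta_j}|\le\sigma|\zeta_j'|$. Writing $x=u+iv$ with $u,v$ real, we obtain $|v|\le\sigma|\zeta|$. Also $\sum_jx_j^2=1$, so $u\cdot v=0$ and $|u|^2-|v|^2=1$. Therefore
$$x=e_1\cos(iy)+e_2\sin(iy)$$
for real orthonormal vectors $e_1,e_2$, with $\sinh y=|v|$.

Evaluate $p$ at the coordinatewise square of $e_1\cos t+e_2\sin t$. The result is a trigonometric polynomial of degree at most $2n$, bounded by one for real $t$. By (1), $|p(\theta+\sigma Z)|\le e^{2n\sigma|\zeta|}$. The right-hand side of (4) is consequently at most
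$$e^{8n^2\sigma^2}\,\mathbb Ee^{|\zeta|^2/2}=2^de^{16n^2/m}.\qquad∎$$

### 3.3 Selecting a rule

Let $L=\binom{T+d-1}{d-1}$ be the number of possible vectors of letter counts in a trajectory.

**Proposition 4.** Under Assumptions 1 and 2, there is an absolute constant $A$ such that the following hold whenever $m\ge A\,M(D)$.

(a) If $K\ge\varepsilon^{-2}$, then for any two rules some procedure has regret at most $\varepsilon$ under every population.

(b) If $K\ge(L/\varepsilon)^4$, then the same is true for any family of rules.

*Proof.* For (a), estimate the mean of $f=g_1-g_2$ and select according to the sign of the estimate. The regret is at most the mean absolute error.

For (b), group trajectories into $L$ classes by their letter counts. The law $\Pi^{(T)}$ is uniform within each class. It suffices to estimate the class probabilities with expected $\ell^1$ error at most $\varepsilon/2$, and then maximize estimated value to within $\varepsilon/2$.

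If $M(D)\ge T/24$, we may assume $m\ge T$ and use empirical averages. The errors in (a) and (b) are at most $K^{-1/2}$ and $\sqrt{L/K}$ respectively, which suffices.

Otherwise $D<T$, $\log K>24D$, and $M(D)=\sqrt{DT}+DT/\log K$. Let $n$ be the degree in Lemma 2. For large enough $A$,
$$m\ge\max\{2n,\ 64n^2/\log K\}.$$
For $|f|\le1$, the polynomial $\sum_\omega f(\omega)Q_\omega$ is bounded by two. Estimate it on each item by Lemma 3 and average over items. The resulting estimate of the mean of $f$ has bias at most $\varepsilon/4$, and its variance is at most
$$4\cdot2^de^{16n^2/m}/K\le4K^{-1/2}. \tag{5}$$
Since $2K^{-1/8}\le2e^{-3D}\le\varepsilon/4$, part (a) follows.

For (b), apply this estimator to each class indicator. The absolute biases sum to at most $\varepsilon/4$. Now apply (5) to a sum of the indicators with independent random signs, and average over the signs. By linearity, the $L$ variances sum to at most $4K^{-1/2}$. The expected $\ell^1$ error is therefore at most
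$$\varepsilon/4+2\sqrt L\,K^{-1/4}\le\varepsilon/4+2K^{-1/8}\le\varepsilon/2.\qquad∎$$

The family in (b) may consist of all non-anticipative policies. The selection then comes within $\varepsilon$ of a controller who knows $\Pi$ and learns optimally about the new item.

## 4 Populations that look alike

We begin with binary noise. Fix an integer $\Omega\ge1$ and a nonnegative trigonometric polynomial $\rho$ with mean one and degree at most $\Omega/2$. For $b\in\{0,1\}$, give weight $\rho(\phi)/\Omega$ to each angle
$$\phi=(2j+b)\pi/\Omega,\qquad j=0,\dots,\Omega-1.$$
These weights sum to one. Let $\pi_b$ be the resulting law of $s=\sin^2(\phi/2)$, regarded as a population of Bernoulli distributions. Write $t(n)=\mathrm{TV}(\pi_0^{(n)},\pi_1^{(n)})$.

**Lemma 5.** We have $t(n)=0$ for $n<\Omega/2$, and $t(n)\le3e^{-\Omega^2/(8n)}$ for all $n\ge1$. In particular, for $K\ge2$,
$$m<\tfrac1{96}(\Omega+\Omega^2/\log K)\quad\Longrightarrow\quad K\,t(m)\le1/8. \tag{6}$$

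*Proof.* For $f:\{0,1\}^n\to[-1,1]$, let $B(\phi)$ be its mean under Bernoulli$(\sin^2(\phi/2))$ sampling. This is a trigonometric polynomial of degree at most $n$. Half the difference between the means of $f$ under the two populations is
$$\sum_{\ell\text{ odd}}\widehat{\rho B}(\ell\Omega),$$
and $t(n)$ is the supremum of this quantity over $f$. Every term vanishes if $n<\Omega/2$.

Since $|\sin(z/2)|^2+|\cos(z/2)|^2=\cosh(\operatorname{Im}z)$, we have $|B(\phi+iy)|\le e^{ny^2/2}$. Shift the contour in each Fourier coefficient by $|y|=\Omega/(2n)$, and apply (1) to $\rho$ in $L^1$. With $q=e^{-\Omega^2/(8n)}$, this gives
$$|\widehat{\rho B}(\ell\Omega)|\le q^{4|\ell|-3}.$$
Thus $t(n)\le\min\{1,2q/(1-q^8)\}\le3q$.

The hypothesis of (6) implies that either $m<\Omega/2$ or $m<\Omega^2/(48\log K)$. In the second case $Kt(m)\le3K^{-5}\le1/8$. ∎

To obtain the dependence on $d$, we encode the better rule in many Bernoulli parameters at once.

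**Proposition 6.** There is an absolute constant $a>0$ such that $m^*(d,T,K,\varepsilon)\ge aM(d)$ for all $K\ge2$.

*Proof.* By reducing $a$, we may assume $T\ge3200$. Put
$$r=\min\{\lfloor d/2\rfloor,\lfloor T/3200\rfloor\},\qquad \Omega=\big\lfloor\sqrt{T/(3200r)}\big\rfloor,$$
and take $\rho=1$.

*The populations.* A Hamming ball of radius $r/20$ in $\mathbb F_2^r$ has at most $2^{0.3r}$ points. Choose a maximal subspace $\mathcal W$ whose nonzero vectors all have weight greater than $r/20$. By maximality, the balls around its elements cover $\mathbb F_2^r$, so $|\mathcal W|\ge2^{0.7r}$. The subspace $\mathcal C=\mathcal W^\perp$ has at most $2^{0.3r}$ elements. Hence some vector $e$ is at distance greater than $r/20$ from $\mathcal C$.

Under $\Pi_0$, draw a vector $b$ uniformly from $\mathcal C$. Under $\Pi_1$, draw it uniformly from $\mathcal C+e$. Then draw $s_j\sim\pi_{b_j}$ independently for $j\in[r]$. An observation from the item is a pair $(j,y)$, where $j$ is uniform and $y$ is Bernoulli$(s_j)$. There are $2r\le d$ outcomes.

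*A full trajectory separates them.* Each $s_j$ equals $\sin^2(\ell\pi/(2\Omega))$ for some $\ell\in\{0,\dots,\Omega\}$ with the parity of $b_j$. The possible points $(\sqrt{s_j},\sqrt{1-s_j})$ are at least $1/\Omega$ apart.

Let $X$ and $Y$ count the outcomes $(j,1)$ and $(j,0)$ among $T$ observations. The inequality $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ shows that $(\sqrt{rX/T},\sqrt{rY/T})$ has mean squared error at most $2r/T$. Rounding to the nearest possible point therefore recovers $b_j$, except with probability at most $8\Omega^2r/T\le1/400$. By Markov's inequality, at most $r/40$ bits are wrong with probability at least $0.9$.

Let $g$ indicate that the recovered vector lies within distance $r/40$ of $\mathcal C+e$. Its mean is at most $0.1$ under $\Pi_0$ and at least $0.9$ under $\Pi_1$. Between the rules $g$ and $1-g$, a wrong choice costs at least $0.8$.

*A short history does not.* Condition on the indices in a history of length $m$, and suppose that index $j$ occurs $m_j$ times. Write
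$$\pi_b^{(m_j)}=P_j+(-1)^bE_j,\qquad\text{so that }\|E_j\|_1=t(m_j).$$
Expand the product of these laws over $j$ and average over $b$. The character $(-1)^{w\cdot b}$ has mean zero unless $w\in\mathcal W$, and the term $w=0$ is common to both populations. The conditional total variation distance is thus at most
$$\sum_{w\in\mathcal W\setminus\{0\}}\ \prod_{j:w_j=1}t(m_j).$$
Each product has more than $r/40$ factors with $m_j\le40m/r$. Put $J=(\Omega r)^2$. By Lemma 5, the distance is zero if $m<\sqrt J/80$, and in all cases
$$\mathrm{TV}(\Pi_0^{(m)},\Pi_1^{(m)})\le\exp\Big(r-\frac{J}{12800\,m}\Big). \tag{7}$$

Our choices give $J\ge rT/12800$ and $r\ge\min\{d,T\}/6400$. Hence $M(d)$ is at most an absolute constant times
$$\min\{J/r,\ \sqrt J+J/\log K\}.$$
If $m<aM(d)$ with $a$ small enough, then either $m<\sqrt J/80$, or $J/(12800m)\ge\max\{2r,8\log K\}$. In the second case (7) is at most $K^{-4}$. Thus (2) holds, and every procedure has regret at least $0.35>\varepsilon$ under one of the populations. ∎

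These two rules are the available choices in a problem with one initial decision and a terminal reward. The lower bound therefore applies to optimization over all policies as well.

**Proposition 7.** There is an absolute constant $a>0$ such that, if $u=\log(1/\varepsilon)\ge4$ and $K\ge2$, then $m^*(d,T,K,\varepsilon)\ge aM(u)$.

*Proof.* Use two outcomes, with $\rho=1$ and $\Omega=\lfloor\sqrt{T\min\{u,T\}}/8\rfloor$. If $\Omega=0$, then $T<64$ and the claim is immediate. Otherwise $M(u)\le256(\Omega+\Omega^2/\log K)$. By (6), the populations $\pi_0,\pi_1$ satisfy (2) whenever $m<aM(u)$, for a small enough $a$.

The function $\cos\Omega\phi$ is a polynomial of degree $\Omega$ in $s$, bounded by one on $[0,1]$. It equals $(-1)^b$ on the support of $\pi_b$. Since $T\ge2\Omega$, Lemma 3 supplies a statistic of $T$ observations with mean $(-1)^b$ and second moment at most $4e^{16\Omega^2/T}$ under $\pi_b$. By Cauchy–Schwarz,
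$$4\le8e^{16\Omega^2/T}\cdot2t(T),$$
so $t(T)\ge\varepsilon^{1/4}/4$.

Let one rule be the indicator of an event attaining $t(T)$. Let the other pay the constant midway between the two probabilities of that event. A wrong choice costs $t(T)/2$, so the worst-case regret is at least $7\varepsilon^{1/4}/128$. This exceeds $\varepsilon$ because $u\ge4$. ∎

**Theorem 8.** Under Assumptions 1 and 2, there are absolute constants $a,A>0$ such that, for all $d\ge2$, $T\ge1$, $0<\varepsilon\le1/4$ and $K\ge\varepsilon^{-2}$,
$$a\le\frac{m^*(d,T,K,\varepsilon)}{\min\{T,\ \sqrt{DT}+DT/\log K\}}\le A,\qquad D=d+\log\frac1\varepsilon .$$

*Proof.* The upper bound is Proposition 4(a). Put $u=\log(1/\varepsilon)$. If $u<4$, then $M(D)\le3M(d)$ and Proposition 6 applies. Otherwise use $M(D)\le M(d)+M(u)$ together with Propositions 6 and 7. ∎

When $d\ge T$, histories of order $T$ are necessary regardless of $K$. Any larger saving for continuous noise must come from the structure of the problem.

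## 5 Choosing between SAA and MPC

We now replace Assumption 2 by the inventory model of [8]. We use the storage cost and initial stock of its numerical studies.

**Assumption 3.** Prices lie in $[0,1]$. The initial stock is $x_0=1$, stock cannot increase or become negative, and the reward is
$$\sum_{t\ge1}\beta^{t-1}\big(P_t(x_{t-1}-x_t)-x_t^2/2\big),\qquad 0<\beta<1.$$
Both methods train on $N\ge2$ prices $q_1,\dots,q_N$, with mean $\bar q$.

Write $H=1/(1-\beta)$. By [8, Proposition 1], both policies have the form $x_t=\min\{x_{t-1},w(P_t)\}$, with respective targets
$$w_S(p)=\Big(\frac\beta N\sum_i(q_i-p)_+-(1-\beta)p\Big)_+,\qquad w_M(p)=\big(\beta(\bar q-p)_+-(1-\beta)p\big)_+ .$$
Let $V_S(F)$ and $V_M(F)$ be their expected out-of-sample rewards under the price distribution $F$. We omit the subscript in statements that apply to both.

The stock at height $x>0$ is sold at time $\tau_x=\min\{t:w(P_t)\le x\}$, and costs $x$ per period until then. Given the training sample, put $s_x=F\{p:w(p)\le x\}$. Summing a geometric series, as in [8, Lemma 3], gives
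$$V(F)=\mathbb E\int_0^1v_x\,dx,\qquad v_x=\frac{\int_{\{w\le x\}}p\,F(dp)-x(1-s_x)}{1-\beta+\beta s_x}, \tag{8}$$
where the expectation is over the training sample.

### 5.1 Bounds independent of the horizon

**Lemma 9.** Under Assumption 3, $\mathbb E|v_x|\le1+2N$ for $0<x\le1$. If $F'$ is obtained by rounding prices down to multiples of $\eta\le1/4$, then
$$|V(F)-V(F')|\le A_1N\sqrt\eta$$
for an absolute constant $A_1$.

*Proof.* Partition $[0,1]$ into at most $2/x$ intervals of length at most $x$. Since $w(p)\le(\max_iq_i-p)_+$, the probability $s_x$ is at least the mass of the interval containing the largest sample. For a single sample, the expected reciprocal mass of its interval is at most the number of intervals. Therefore
$$\mathbb E\tau_x=\mathbb E[1/s_x]\le2N/x. \tag{9}$$
The first claim follows from (8), because $1-\beta+\beta s_x\ge s_x$.

For the second, couple the two problems by rounding all training and operating prices. The targets change by at most $\eta$. For $x>\eta$, both selling times therefore lie between $\tau_{x+\eta}$ and $\tau_{x-\eta}$.

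Put $\bar P_t=\max_{k\le t}P_k$ and $b(t)=\sum_{k=1}^{t-1}\beta^{k-1}$. Since $w$ is nonincreasing, the stock at height $x$ earns
$$\beta^{\tau_x-1}\bar P_{\tau_x}-x\,b(\tau_x).$$
Each of $\bar P_t$, $-\beta^{t-1}$ and $b(t)$ is nondecreasing in $t$. Hence
$$\Psi(x)=\mathbb E\big[\bar P_{\tau_x}-\beta^{\tau_x-1}+b(\tau_x)\big]$$
is nonincreasing, and by (9) it lies between $-1$ and $1+2N/x$. Rounding changes the expected reward at height $x\in(\eta,1]$ by at most $\eta+\Psi(x-\eta)-\Psi(x+\eta)$. The integral of this bound over $[\eta+\sqrt\eta,1]$ is at most
$$\eta+2\eta(2+2N/\sqrt\eta).$$
By the first claim, the remaining heights contribute at most $4(1+2N)\sqrt\eta$. ∎

### 5.2 Rare high prices

Let $F_s$ put mass $s$ at price $1$, and mass $(1-s)/2$ at each of the prices $0$ and $1/2$.

**Lemma 10.** Under Assumption 3, there is a continuous function $\Gamma$ on $(0,1]\times[0,1]$ such that
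$$V_S(F_s)-V_M(F_s)=\frac{s}{1-\beta+\beta s}\,\Gamma(\beta,s).$$
Moreover, $\Gamma(1,0)=-(1-2^{1-N})/(8N)<0$, and $\Gamma(1,s^+)>0$ for some $s^+\in(0,1)$.

*Proof.* The two targets agree at prices $0$ and $1$. Let $n_0$ and $n_1$ count these prices in the training sample. At price $1/2$ the targets are
$$y_S=\Big(\frac{\beta n_1}{2N}-\frac{1-\beta}2\Big)_+,\qquad y_M=\Big(\frac{\beta(n_1-n_0)_+}{2N}-\frac{1-\beta}2\Big)_+ .$$
Only heights in $[y_M,y_S)$ are treated differently. MPC sells them at prices $1/2$ and $1$, whereas SAA sells them only at price $1$. Substitution in (8) gives
$$V_S-V_M=\frac{(1-s)\,\mathbb E\big[(y_S-y_M)(\beta s-1+\beta-y_S-y_M)\big]}{2(2-\beta+\beta s)(1-\beta+\beta s)}.$$
The expectation is a polynomial in $s$ with coefficients continuous in $\beta$. It vanishes at $s=0$, so dividing by $s$ defines a continuous $\Gamma$.

Set $\beta=1$. As $s\to0$, the first-order contribution comes from samples with $n_1=1$ and $n_0\ge1$. They have probability $N(1-2^{1-N})s+O(s^2)$, and give $y_S=1/(2N)$ and $y_M=0$. This yields the stated value of $\Gamma(1,0)$.

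As $s\to1$, the first-order contribution to the expectation comes from $n_0=1$ and $n_1=N-1$. For such samples the expression in brackets tends to $3/(4N^2)>0$. Thus $\Gamma(1,s)>0$ for $s<1$ close enough to one. ∎

For large $H$, the factor $s/(1-\beta+\beta s)$ is nearly the indicator that $s>0$. A rare high price seldom enters the training sample, but when it does, SAA waits correspondingly longer. Evaluating SAA over a population therefore resembles counting the items that can ever receive a high price, which is an unseen-species problem.

### 5.3 The required history length

**Theorem 11.** Suppose Assumptions 1 and 3 hold, and fix $N\ge2$. There is $\varepsilon_0(N)>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0)$ there are constants $a,A,K_0>0$, depending only on $N$ and $\varepsilon$, such that for all $\beta\in(0,1)$ and $K\ge K_0$, the least history length $m$ at which some procedure chooses between SAA and MPC with regret at most $\varepsilon$ under every population satisfies
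$$a\Big(\sqrt H+\frac H{\log K}\Big)\le m\le A\Big(\sqrt H+\frac H{\log K}\Big).$$

*Proof. Upper bound.* By Lemma 9, we may round prices to a grid of $d=d(N,\varepsilon)$ points while changing each value by at most $\varepsilon/6$. Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$, and define
$$R_n(s)=\frac{\mathsf T_n(1-2s)}{\mathsf T_n((2-\beta)/\beta)}.$$
The denominator is at least
$$\frac12\Big(\frac{1+H^{-1/2}}{1-H^{-1/2}}\Big)^n,$$
so $|R_n|\le2e^{-2n/\sqrt H}$ on $[0,1]$. Also $1-R_n(s)$ is divisible by $1-\beta+\beta s$. For distributions on the grid, it follows that
$$\tilde V=\mathbb E\int_0^1v_x\big(1-R_n(s_x)\big)\,dx$$
is a polynomial of degree at most $N+n$ in the price probabilities. By Lemma 9,
$$|\tilde V-V|\le2(1+2N)e^{-2n/\sqrt H},\qquad|\tilde V|\le3(1+2N).$$

Choose $n=O(\sqrt H)$ so that the first bound is at most $\varepsilon/6$, and take
$$m\ge\max\{2(N+n),\ 32(N+n)^2/\log K\}.$$
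Averaging the statistic of Lemma 3 over items estimates the population mean of $\tilde V$ with variance at most $9(1+2N)^22^dK^{-1/2}$. For $K\ge K_0$, its standard deviation is at most $\varepsilon/6$. Each true value is then estimated with mean absolute error at most $\varepsilon/2$. Choosing the larger estimate gives regret at most $\varepsilon$.

*Lower bound.* By reducing $a$, we may assume that $H$ exceeds any given constant depending on $N$. Put $k=\lfloor\sqrt H/100\rfloor$ and $\Omega=2k$. Construct $\pi_0$ and $\pi_1$ as in Section 4, using the Fejér kernel
$$\rho(\phi)=\frac1k\Big|\sum_{j=0}^{k-1}e^{ij\phi}\Big|^2 .$$
Then $\pi_0$ has mass $1/2$ at $s=0$, and $\pi_1$ has none there. Every nonzero atom satisfies $s\ge\Omega^{-2}\ge2500/H$, and hence
$$0.99\le s/(1-\beta+\beta s)\le1.$$
Both laws have mean $1/\Omega$, so both concentrate at zero as $H\to\infty$.

Let $\gamma=-\Gamma(1,0)$. By Lemma 10, the average of $V_S(F_s)-V_M(F_s)$ is at least $-\gamma/2-o(1)$ under $\pi_0$. Under $\pi_1$ it is at most $-0.99\gamma+o(1)$. Choose $\alpha\in(0,1)$ so that
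$$(1-\alpha)\Gamma(1,s^+)=3\alpha\gamma/4.$$
Let $\Pi_b$ be the law of $F_s$ when $s$ has law $\alpha\pi_b+(1-\alpha)\delta_{s^+}$. For large $H$, SAA wins under $\Pi_0$ and MPC wins under $\Pi_1$, each by at least $\alpha\gamma/5$.

Prices from $F_s$ can be generated from Bernoulli$(s)$ variables and independent fair coins. Thus $\mathrm{TV}(\Pi_0^{(m)},\Pi_1^{(m)})\le t(m)$. If $m<a(\sqrt H+H/\log K)$ with $a$ small enough, then (6) gives (2). Every procedure then has worst-case regret at least $\varepsilon_0:=7\alpha\gamma/80$. ∎

When $m<\Omega/2$, these two populations generate exactly the same distribution of data, although they rank SAA and MPC in opposite orders.

## 6 Selling with a deadline

The difficulty in Theorem 11 comes from very long waits. In this problem little is lost by cutting them short. The *$\ell$-period version* of a policy follows it for $\ell$ periods and sells all remaining stock in the next period.

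**Proposition 12.** Suppose Assumptions 1 and 3 hold, and let $\ell\ge2$ and $m\ge N+\ell+1$. Backtest the $\ell$-period versions of SAA and MPC on every item, training on the first $N$ prices. Select the version with the larger average reward. For every $\beta$ and every population, its expected value is at least
$$\max\Big\{\int V_S\,d\Pi,\ \int V_M\,d\Pi\Big\}-\frac1{\ell-1}-\frac\ell{\sqrt K}.$$

*Proof.* The deadline reduces the value at height $x$ by at most $(1-s_x)^\ell(v_x)_+$. By (8), $v_x\le1$, and $v_x>0$ requires $s_x>x(1-s_x)$. The total loss is therefore at most
$$\int_0^1(1+x)^{-\ell}dx\le\frac1{\ell-1}.$$
Each backtest is unbiased and takes values in $[-\ell/2,1]$. Each of the two averages consequently has standard deviation at most $\ell/(2\sqrt K)$. The loss from selection is at most the sum of these standard deviations. ∎

Thus $N+O(1/\varepsilon)$ prices from each of $O(\varepsilon^{-4})$ items suffice to come within $\varepsilon$ of the better method, at every horizon. This is consistent with Theorem 11, because the procedure does not determine which of the unmodified methods is better.

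## 7 Conclusions

For multistage problems with finitely supported i.i.d. noise and bounded total reward, we have determined up to absolute constants how far additional items can substitute for longer histories in the worst case. The saving grows only logarithmically with the number of items, and it stops at histories of order $\min\{T,\sqrt{DT}\}$. The same square-root barrier governs the choice between SAA and MPC in the bounded-price inventory problem, where a deadline offers a way around it.

These results concern information. We have not optimized the constants or shown that the general estimator can be computed efficiently. It remains open whether, for general continuous noise, a low-dimensional state can play the role that a small number of outcomes plays in Theorem 8.

## References

[1] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM* 48, 2001.

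[2] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[3] R. J. Glauber. Coherent and incoherent states of the radiation field. *Physical Review* 131, 1963.

[4] G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik* 3, 1961.

[5] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 1956.

[6] V. Gupta and N. Kallus. Data pooling in stochastic optimization. *Management Science* 68, 2022.

[7] Y. Hamoudi. Preparing many copies of a quantum state in the black-box model. *Physical Review A* 105, 2022.

[8] D. S. T. Keehan, A. B. Philpott and E. J. Anderson. On the out-of-sample performance of stochastic dynamic programming and model predictive control. arXiv:2506.23097. Statement numbers refer to the manuscript version devoted to inventory control.

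[9] A. J. Lee. *U-Statistics: Theory and Practice*. Marcel Dekker, 1990.

[10] J. Li, Y. Rabani, L. J. Schulman and C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. *STOC*, 2015.

[11] A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences* 113, 2016.

[12] L. H. Ozarow and A. D. Wyner. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal* 63, 1984.

[13] C. Pla, H. Richard, M. Abeille and V. Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.

[14] H. Qin, D. Simchi-Levi and R. Zhu. Information limits of multistage inventory control: learning, valuation, and censoring. arXiv:2609.37380.

[15] K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

[16] R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

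[17] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 2019.
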